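# Randomized measures of predictive complexity for the simple prediction game and other bounded games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the number of prediction errors on an individual sequence has an analogue of Kolmogorov complexity. In the simple prediction game, no deterministic measure of predictive complexity is optimal even to within $o(n)$, where $n$ is the length of the sequence. We show that this changes when the enumerating algorithm may toss a coin. For every computable game with finitely many outcomes and bounded loss, convex or not, we construct a randomized measure whose expectation is minimal to within $O(n^{20/21})$. Its mean deviation from this expectation is also $O(n^{20/21})$.

The absolute loss is the expected number of errors of a randomized prediction. Nevertheless, the complexity obtained for the simple game differs from the absolute loss complexity by a linear term. There is an infinite sequence whose prefixes have Kolmogorov complexity at most $0.977n+O(\log n)$ and absolute loss complexity at most $0.489n+O(\sqrt n)$, while their complexity in the simple game is at least $n/2-3$.

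## 1 Introduction

The most elementary way to assess a predictor of a binary sequence is to count its errors. This is the *simple prediction game*: the outcome $\sigma$ and the prediction $p$ belong to $\{0,1\}$, and the loss is $|\sigma-p|$. Allowing all $p\in[0,1]$ gives the *absolute loss game*, whose loss is the probability of an error when 1 is predicted with probability $p$.

Predictive complexity, introduced by Vovk and Watkins [15], is intended to measure the loss inherent in a sequence. One considers the upper bounds on total loss that are met by some strategy and can be enumerated from above. These are called measures of predictive complexity, and one looks for a smallest one.

For mixable games a smallest measure exists to within an additive constant. For binary games mixability is also necessary [8]. The absolute loss game is not mixable, but V'yugin [16] constructed a measure $KA$ for it such that

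$$KA(x)\le KA_i(x)+O(\sqrt n)K(i). \tag{1}$$

Here $x$ has length $n$, $KA_i$ is the measure with program $i$, and $K$ is prefix complexity. Kalnishkan and Vyugin showed that the order $\sqrt n$ is sharp for this game [10], and obtained it for many other games [9].

These positive results depend on convexity. Deterministic prediction with expert advice admits sublinear regret only in convex games [11]. In the simple game the obstruction is immediate. Every measure is at least $n$ on some sequence of length $n$, while one of the two constant strategies makes at most $n/2$ errors on that sequence.

In prediction with expert advice, randomization removes this obstruction [4, 6, 5]. Two questions follow. Does randomization also restore predictive complexity? If it does, is the complexity of the simple game equal to $KA$, as the probabilistic reading of the absolute loss suggests?

We answer the first question positively. Let the enumerating algorithm use a sequence $\omega$ of fair coin tosses. For every computable game with finitely many outcomes and bounded loss, we construct a randomized measure $KR^\omega$ such that

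$$E\,KR^\omega(x)\le E\,L^\omega(x)+O(n^{20/21})K(i) \tag{2}$$

for every randomized measure $L^\omega$ with program $i$. Along any fixed infinite sequence, $KR^\omega$ almost surely agrees with its expectation to within $o(n)$. Thus the resulting loss per outcome is asymptotically a property of the sequence alone.

The answer to the second question is negative. We construct a linearly compressible sequence on which every randomized measure for the simple game almost surely gives at least $n/2-o(n)$ errors, although $KA$ is smaller than $n/2$ by a linear term. For feasible predictors, by contrast, dimension less than 1 implies prediction better than chance [3].

The regret bounds for experts do not give (2) directly. An enumerated bound can be lowered but never raised, and the strategy that meets it keeps changing during the enumeration. The proof of (1) avoids this difficulty because its mixture is a monotone function of the measures being mixed. Our negative result shows that such a mixture cannot in general be rounded to a randomized measure for the simple game at sublinear cost. Our main tool is a different one (Lemma 1). The increments of a semicomputable process need not be semicomputable, but on a long block they can be enumerated, with small expected excess, by a randomized algorithm.

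To choose among measures we use the perturbed leader method of Hannan [4] and Kalai and Vempala [6], with the complexity penalties of Hutter and Poland [5]. The negative result belongs to the family of Muchnik's paradox [13], developed by Bauwens [2] and by Barmpalias and Liu [1]. Those works restrict the positions or the outcomes on which a semicomputable strategy may bet. We borrow their scheme of waiting for an enumeration to commit itself before making the last move of a finite game.

## 2 Randomized measures of predictive complexity

A game consists of a finite set $\Sigma$ of outcomes, a nonempty set of predictions, and a loss function $\lambda(\sigma,p)$. We call it a *bounded computable game* if the following conditions hold:

- the loss vectors $(\lambda(\sigma,p))_{\sigma\in\Sigma}$ form a closed subset of $[0,1]^\Sigma$;
- the set $U$ of rational vectors that strictly exceed some loss vector in every coordinate is recursively enumerable.

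The simple, absolute and square loss games are examples. So is any finite table of rational losses in $[0,1]$.

We write $l(x)$ for the length of $x$, $\Lambda$ for the empty sequence, and $\alpha^n$ for the prefix of length $n$ of an infinite sequence $\alpha$. Logarithms are to the base 2, and $a^+=\max(a,0)$.

A *process of depth* $h\le\infty$ is a real function $F$ on the finite sequences of length at most $h$ with the following property. For each $u$ with $l(u)<h$ there is a prediction $p$ such that

$$F(u\sigma)\ge F(u)+\lambda(\sigma,p)\qquad\text{for all }\sigma\in\Sigma. \tag{3}$$

A process does not decrease when its argument is extended. Since the set of loss vectors is compact, a finite pointwise limit of processes is a process.

A process is *tame* if $F(u\sigma)\le F(u)+1$ for all $u$ and $\sigma$. Any process can be *tamed* by replacing $F(x)$ with the minimum of $F(u)+l(x)-l(u)$ over the prefixes $u$ of $x$. This operation preserves (3), the value at $\Lambda$, and pointwise inequalities between processes, and it increases no value. It also removes any values $+\infty$ away from $\Lambda$, so nothing is lost by excluding them.

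A *measure of predictive complexity* is a process of infinite depth that vanishes at $\Lambda$ and is semicomputable from above.

A *randomized measure* is given by a program with oracle $\omega\in\{0,1\}^\infty$ that enumerates a function $L^\omega$ from above. We require that, for almost all $\omega$ under the uniform distribution, $L^\omega$ is a process of infinite depth that vanishes at $\Lambda$. Thus, once the coins are fixed, a single strategy meets the bound $L^\omega(x)$ on all sequences $x$. Ordinary measures are the special case in which the oracle is ignored.

**Proposition 1** *For every bounded computable game there are tame rational-valued processes $L_i^{\omega,t}$, where $i,t\ge1$, with the following properties.*

- *(i) They have infinite depth, vanish at $\Lambda$, and do not increase with $t$.*
- *(ii) The value $L_i^{\omega,t}(x)$ is computable from $i$, $t$, $x$ and the first $t$ bits of $\omega$.*
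- *(iii) If $i$ is a program for a randomized measure $L^\omega$, then the limit $L_i^\omega=\lim_tL_i^{\omega,t}$ satisfies $L_i^\omega\le L^\omega+1$ for almost all $\omega$.*

The proof is a version of the usual enumeration argument and is given in Section 4.1.

## 3 Main results

**Theorem 1** *For every bounded computable game there are a tame randomized measure $KR^\omega$ and a constant $c$ with the following property. Put $KR(x)=E\,KR^\omega(x)$. For every randomized measure $L^\omega$ with program $i$ and every $x$ of length $n$,*

$$E\,\bigl(KR(x)-L^\omega(x)\bigr)^+\le c\,n^{20/21}K(i). \tag{4}$$

*In particular, (2) holds, and*

$$E\,\bigl|KR^\omega(x)-KR(x)\bigr|=O(n^{20/21}). \tag{5}$$

The proof occupies Sections 4.2 and 4.3. By (2), the expectations of any two such measures differ by $O(n^{20/21})$. We fix one of them and call $KR(x)$ the *randomized predictive complexity* of $x$.

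**Corollary 1** *Let $\alpha$ be an infinite sequence and let $L^\omega$ be a randomized measure for a bounded computable game. For almost all $\omega$,*

$$KR^\omega(\alpha^n)=KR(\alpha^n)+o(n),\qquad L^\omega(\alpha^n)\ge KR(\alpha^n)-o(n).$$

The exceptional set depends on $\alpha$. In the simple game this is unavoidable, because the obstruction in Section 1 applies to each fixed $\omega$.

We write $KS$ for the randomized predictive complexity of the simple game. As before, $KA$ is the measure for the absolute loss game from [16, Theorem 2]. We use only the fact that $KA(x)\le L(x)+O(\sqrt{l(x)})$ for every measure $L$ for that game.

**Corollary 2** *For all binary sequences $x$ of length $n$,*

$$KA(x)-O(\sqrt n)\le KS(x)\le 2KA(x)+O(n^{20/21}).$$

The corollaries are proved in Section 4.4. The next theorem shows that $KS$ can exceed $KA$ by a linear term.

**Theorem 2** *There is an infinite binary sequence $\alpha$ such that, for all $n\ge2$,*

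$$KS(\alpha^n)\ge\frac n2-3,$$

$$KA(\alpha^n)\le\frac{\log15}{8}\,n+O(\sqrt n),\qquad K(\alpha^n)\le\frac{\log15}{4}\,n+O(\log n).$$

The proof is given in Section 4.5. By Corollary 1, every randomized measure for the simple game almost surely satisfies $\liminf_n L^\omega(\alpha^n)/n\ge1/2$ on this sequence.

We do not know the best exponent in Theorem 1. For the simple game it is at least $1/2$. Indeed, on a uniformly random sequence every measure has mean at least $n/2$, whereas the better constant strategy has mean loss $n/2-\Theta(\sqrt n)$. We also leave open whether the factor 2 in Corollary 2 can be reduced.

## 4 Proofs

### 4.1 Proof of Proposition 1

Let $f^e(x)$ be the least bound for $x$ enumerated by program $i$ in $e$ steps, or $+\infty$ if there is none. In $e$ steps the program reads only the first $e$ bits of the oracle. Put $g^e(\Lambda)=0$, and put $g^e(x)=f^e(x)+1-2^{-l(x)}$ for $x\ne\Lambda$.

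Let $e(t,n)$ be the largest $e\le t$ such that $g^e$ is finite on all sequences of length at most $n$, and all the vectors

$$\bigl(g^e(u\sigma)-g^e(u)\bigr)_{\sigma\in\Sigma},\qquad l(u)<n,$$

have appeared within $t$ steps of the enumeration of $U$. Consider the function equal to $g^{e(t,l(x))}(x)$, or to $+\infty$ if no such $e$ exists.

The number $e(t,n)$ does not increase with $n$, so this function satisfies (3). The number $e(t,n)$ does not decrease with $t$, so the function does not increase with $t$. Taming it gives $L_i^{\omega,t}$, which satisfies (i) and (ii).

Suppose that $f^e$ converges to a process $L^\omega$ that vanishes at $\Lambda$. For each $u$, the displayed vector belongs to $U$ for all large $e$, because of the added margin $2^{-l(u)-1}$. Hence $e(t,n)\to\infty$ for every $n$, and (iii) follows. □

### 4.2 Proof of Theorem 1

The following lemma is proved in Section 4.3.

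**Lemma 1** *There is a randomized on-line algorithm with the following behaviour. It is given an integer $q\ge1$. It then receives, one at a time, tame rational-valued processes $L^1\ge L^2\ge\cdots$ of depth $H=q^{19}$, chosen independently of its coins. After receiving $L^t$ it outputs a tame process $F^t$ of depth $H$, with $F^t(\Lambda)=0$ and $F^1\ge F^2\ge\cdots$. For every $T$ such that $L^1(\Lambda)-L^T(\Lambda)\le4q^{21}$, and every $x$ of length $H$,*

$$E\,F^T(x)\le L^T(x)-L^T(\Lambda)+44H/q. \tag{6}$$

Note that the right side of (6) may increase with $T$, while the left side cannot.

**The construction.** Divide the positions into consecutive blocks, using $q$ blocks of length $H=q^{19}$ for each $q=1,2,\ldots$. To a block with parameter $q$ assign the weight $W=q^{20}$. Such a block ends at a position at most $q^{21}$. The block containing position $n$ has $q=O(n^{1/21})$.

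Split the oracle into independent parts. These supply oracles $\omega_1,\omega_2,\ldots$, variables $\xi_1,\xi_2,\ldots$ with $\Pr\{\xi_i>z\}=2^{-z}$ for $z\ge0$, and coins for countably many copies of the algorithm of Lemma 1. Abbreviate $L_i^{\omega_i,t}$ to $L_i^t$.

Let $K^t$ approximate $K$ from above, and put

$$k^t(i)=1+\min\{K^t(i),i\},\qquad k(i)=\lim_tk^t(i),\qquad \zeta=\sup_i\,(\xi_i-k(i))^+.$$

Since $\sum_i2^{-k(i)}\le1$, we have $\Pr\{\zeta>z\}\le2^{-z}$ and $E\zeta\le2$.

Let $v$ be any sequence that ends just before a block, and let $q,H,W$ be the parameters of that block. At step $t$, the *score* of an index $i\le t$ is

$$L_i^t(v)+Wk^t(i)-\lfloor W\xi_i\rfloor.$$

For almost every oracle, all scores can be computed.

We maintain a *leader* $I$ for $v$, initially $I=1$. If some score is at least $H$ below the leader's score, an index with the least score becomes the leader. We then give the process

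$$y\mapsto L_I^t(vy)+Wk^t(I)-\lfloor W\xi_I\rfloor,\qquad l(y)\le H,$$

to the copy of the algorithm assigned to $v$. These inputs do not increase with $t$. At a change of leader this holds because a tame process of depth $H$ exceeds its initial value by at most $H$. Denote the outputs by $F_v^t$.

Split a sequence into blocks as $x=y_1\cdots y_J$, where the last block may be incomplete. Put $v_j=y_1\cdots y_j$ and $v_0=\Lambda$, and define

$$KR^\omega(x)=\lim_t\sum_{j=1}^JF^t_{v_{j-1}}(y_j).$$

For each $t$ the sum is a tame process that vanishes at $\Lambda$, and it does not increase with $t$. Hence $KR^\omega$ is a tame randomized measure.

**The estimate.** Fix $x$ of length $n\ge1$ and a step $T$. Let $q_j,H_j,W_j$ be the parameters of block $j$, and put

$$\Phi_j(u)=\min_{i\le T}\bigl(L_i^T(u)+W_j(k^T(i)-\xi_i)\bigr).$$

Call block $j$ *regular* if $\zeta\le q_j$ and only one index comes within $2H_j$ of this minimum at $u=v_{j-1}$.

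For every real $a$ and every $z\ge0$ we have $\Pr\{\xi_i>a+z\}\ge2^{-z}\Pr\{\xi_i>a\}$. Apply this with $z=2H_j/W_j=2/q_j$, conditionally on all the other variables, and sum over $i$. It shows that the least term is more than $2H_j$ below all the others with probability at least $2^{-2/q_j}$. Thus block $j$ is irregular with probability at most $2/q_j+2^{-q_j}\le3/q_j$.

Suppose that block $j$ is regular. At step $T$ the leader's score is within $H_j$ of the least score, and rounding changes the scores by less than 1. Hence the leader is the minimizing index. By tameness it remains the minimizing index throughout the block.

Moreover, the first input of the algorithm has initial value at most $q_j^{21}+2W_j\le3q_j^{21}$. The input at step $T$ has initial value at least $-W_j\zeta\ge-q_j^{21}$. So (6) applies, conditionally on all $\omega_i$ and $\xi_i$.

On an irregular block the output is at most $H_j$, and the increment of $\Phi_j$ is nonnegative. For every complete block we therefore obtain

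$$E\,F^T_{v_{j-1}}(y_j)\le E\bigl(\Phi_j(v_j)-\Phi_j(v_{j-1})\bigr)+47H_j/q_j.$$

For an incomplete last block the same inequality holds with $H_J$ as the last term. These last terms add up to at most $47\sum_{q\le q_J}q^{19}+H_J\le48W_J$.

We have $-\Phi_1(\Lambda)\le W_1\zeta$ and $\Phi_j(u)-\Phi_{j+1}(u)\le(W_{j+1}-W_j)\zeta$. It follows that

$$\sum_{j=1}^J\bigl(\Phi_j(v_j)-\Phi_j(v_{j-1})\bigr)\le\Phi_J(x)+W_J\zeta.$$

Take expectations, use $\xi_i\ge0$, and let $T\to\infty$. Bounded convergence gives

$$KR(x)\le E\,\inf_i\bigl(L_i^{\omega_i}(x)+W_Jk(i)\bigr)+50W_J, \tag{7}$$

where $W_J=O(n^{20/21})$.

Fix two different programs for $KR^\omega$. Given a program $i$ for $L^\omega$, let $i'$ be one of these two that differs from $i$. Keep only the indices $i$ and $i'$ in (7). By Proposition 1, the independence of $\omega_i$ and $\omega_{i'}$, and Jensen's inequality,

$$
\begin{aligned}
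KR(x)&\le E\min\{L^{\omega_i}(x),KR^{\omega_{i'}}(x)\}+c\,n^{20/21}K(i)\\
&\le E\min\{L^\omega(x),KR(x)\}+c\,n^{20/21}K(i).
\end{aligned}
$$

This is (4). To obtain (5), take $L^\omega=KR^\omega$ and use the identity $E|X|=2EX^+$ for a variable $X$ of mean zero. □

### 4.3 Proof of Lemma 1

Put

$$m=q^{15},\qquad b=qm,\qquad B=H/b=q^3,\qquad Q=q^5,\qquad N=28q^{10}.$$

A *checkpoint* is a sequence of length $jb$, where $0\le j\le B$. It is *inner* if $j<B$. The *window* of an inner checkpoint $v$ consists of the sequences $vy$ with $l(y)\le b$.

The idea is as follows. An increment of the input can grow only when the value at its starting point falls. We save the increments in a window before each substantial fall. There are few saved copies, so they can be combined cheaply. This suffices unless the current input is considerably better than all saved copies on many windows. At the end of such a window, however, the value of the input lies in one of a few short intervals. A limited reserve then lets us start copying the input exactly, up to an additive constant. We place these reserves at sparse random depths.

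We first show how to combine two fixed processes.

**Lemma 2** *From rational-valued processes $V$ and $G$ of depth $b$ one can compute a random process $V'$ such that $\min(V,G)\le V'\le V+Q$ always holds and, for each $y$,*

$$\Pr\{V'(y)>G(y)+2m\}\le2/q^4.$$

*Proof.* Choose $Z$ uniformly from $\{1,\ldots,m\}$. Call $u$ a *tie* if $|V(u)-G(u)-Z|<1$. Let $\tau(y)$ be the number of ties among the proper prefixes of $y$. Define

$$V'(y)=\begin{cases}\min\{V(y),G(y)+Z\}+\tau(y)&\text{if }\tau(y)<Q,\\ V(y)+Q&\text{otherwise.}\end{cases}$$

We check (3) at $u$. If $\tau(u)\ge Q$, the prediction for $V$ works. If $\tau(u)<Q$ and $u$ is a tie, then $V'(u\sigma)\ge V'(u)+1$ for all $\sigma$, so any prediction works. In the remaining case, one of $V$ and $G+Z$ is at least 1 below the other at $u$, and its prediction works.

The bounds $\min(V,G)\le V'\le V+Q$ are immediate. Each $u$ is a tie with probability at most $2/m$. Hence $\Pr\{\tau(y)\ge Q\}\le2b/(mQ)=2/q^4$. Outside this event, $V'(y)\le G(y)+m+Q\le G(y)+2m$. □

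We call this operation *merging $G$ into $V$*. Every merge uses fresh coins.

The algorithm stops changing its output as soon as $L^1(\Lambda)-L^t(\Lambda)>4q^{21}$. From now on we consider only the steps before this happens.

**Saved increments.** For an inner checkpoint $v$ put

$$D_v^t(y)=L^t(vy)-L^t(v),\qquad l(y)\le b.$$

Initially only the process $y\mapsto l(y)$ is *saved* at $v$. At a step $t>1$ with $\lfloor L^t(v)/m\rfloor<\lfloor L^{t-1}(v)/m\rfloor$, we also save $D_v^{t-1}$. The total fall of $L^t(v)$ is at most $4q^{21}+H$, so at most $7q^6$ processes are saved at $v$.

Let $s_v^t$ be the pointwise minimum of the processes saved at $v$ by step $t$. Its values lie in $[0,b]$ and do not increase with $t$. For $t'\le t$,

$$L^{t'}(v)-L^t(v)\ge m\quad\Longrightarrow\quad s_v^t\le D_v^{t'}+m. \tag{8}$$

Indeed, let $t''$ be the last step at which the integer part has the same value as at $t'$. Then $t'\le t''<t$, and $D_v^{t''}$ is saved by step $t$. Also $L^{t''}(vy)\le L^{t'}(vy)$ and $L^{t''}(v)>L^{t'}(v)-m$, which gives (8).

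For $t\ge0$ define $S^t$ on the checkpoints by

$$S^t(\Lambda)=0,\qquad S^t(vy)=S^t(v)+m\lceil s_v^t(y)/m\rceil+2m\quad\text{for } l(y)=b.$$

These numbers depend only on the input and do not increase with $t$. They are multiples of $m$ in $[0,3H]$, so each takes at most $4q^4$ values.

**Discounts.** At the outset, *mark* each $j\in\{1,\ldots,B-1\}$ independently with probability $q^{-2}$. A checkpoint of length $jb$ is marked if $j$ is marked. For an unmarked checkpoint $v$ put $d^t(v)=0$.

Let $v=uy$ be marked, where $l(y)=b$. A *period* at $v$ starts at step $t_0$ if no earlier period is running at that step and

$$D_u^{t_0}(y)\le s_u^{t_0}(y)-2m. \tag{9}$$

The period runs at those steps $t\ge t_0$ for which $L^t(u)>L^{t_0}(u)-m$.

The *discount* $d^t(v)$ is initially zero. It increases by $2b$ at the first step of each period. At each later step $t$ of the period it increases by $L^{t-1}(v)-L^t(v)$. At all other steps it is unchanged. Thus $d^t(v)+L^t(v)$ is constant during a period.

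By (8) and (9), once a period is over, $s_u^t(y)$ is at least $m$ below its value at the start of that period. So there are at most $b/m=q$ periods. During a period, tameness gives

$$L^{t_0}(v)-L^t(v)\le L^{t_0}(u)+b-L^t(u)<2b.$$

Consequently $d^t(v)\le\delta(v)$, where $\delta(v)=4qb$ for marked $v$ and $\delta(v)=0$ otherwise.

**The algorithm.** For each inner checkpoint $v$ we maintain a process $V_v$ of depth $b$. Initially $V_v(y)=S^0(v)+l(y)$. Put $c(\Lambda)=0$. For $l(y)=b$, let $c(vy)$ be the least value that $V_v(y)$ has taken so far.

At step $t$ we visit the inner checkpoints in order of increasing length. At $v$ we perform two operations.

- (a) If $c(v)\le S^t(v)$, we go through the processes $D$ saved at $v$. We merge $S^t(v)+D$ into $V_v$, unless the pair $(S^t(v),D)$ has been used at $v$ before.
- (b) If the process $c(v)-d^t(v)+D_v^t$ is pointwise at most $V_v$, we replace $V_v$ by it.

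Write $c^t(v)$ for the value of $c(v)$ after step $t$. This is also the value used during the visit to $v$ at that step.

The initial process and the processes merged in (a) are the *static entries* at $v$. The replacements made in (b) are the *dynamic entries*. The *level* of an entry is its value at $\Lambda$. By Lemma 2, at every moment

$$V_v\ \ge\ \text{the pointwise minimum of the entries made at } v\text{ so far}. \tag{10}$$

Every entry has level at least $c(v)-\delta(v)$, since $c(v)$ never increases. Hence $V_v(\Lambda)\ge c(v)-\delta(v)$. The number $\mu_v$ of merges performed at $v$ never exceeds $7q^6\cdot4q^4=N$.

Put $R(\Lambda)=0$, and put $R(vy)=R(v)+NQ+\delta(vy)$ for $l(y)=b$. Define $F(\Lambda)=0$ and

$$F(vy)=R(v)+V_v(y)+(N-\mu_v)Q,\qquad1\le l(y)\le b. \tag{11}$$

Neither operation increases $F$. Comparing with the moment at which the minimum $c(v)$ was attained, we obtain, for every checkpoint $v$,

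$$F(v)\le R(v)+c(v)-\delta(v). \tag{12}$$

For inner $v$, the right side of (12) is at most $R(v)+V_v(\Lambda)$. Thus $F(v)$ does not exceed the value that formula (11) would give at $y=\Lambda$. Therefore the windows fit together, and $F$ is a process. After step $t$ we tame $F$ and output the result as $F^t$. It remains to prove (6).

**The bound from saved increments.** Fix the input, the step $T$, and $x$ of length $H$. Let $v_0,\ldots,v_B$ be the checkpoints on $x$, with $v_{j+1}=v_jy_j$. Put

$$s_j=s^T_{v_j}(y_j),\qquad\Delta_j=D^T_{v_j}(y_j),\qquad g_j=\sum_{r<j}(s_r-\Delta_r-2m).$$

None of these numbers depends on the coins. We have $g_{j+1}\le g_j+b$ and

$$S^T(v_j)\le L^T(v_j)-L^T(\Lambda)+g_j+5mB. \tag{13}$$

For each $j<B$ fix a process saved at $v_j$ whose value at $y_j$ is $s_j$. The pair consisting of $S^T(v_j)$ and this process is used at most once. Say that it *fails* if it is used and the merge leaves $V_{v_j}(y_j)>S^T(v_j)+s_j+2m$. By Lemma 2, applied conditionally on the past, some pair fails with probability at most $2B/q^4=2/q$.

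If no pair fails, then

$$c^T(v_j)\le S^T(v_j)\qquad\text{for all }j\le B. \tag{14}$$

This holds for $j=0$. If it holds for $j$, then operation (a) uses the chosen pair at or before step $T$, and the merge gives (14) for $j+1$.

**The bound from copying the input.** Call $r\le B$ a *future minimum* if $g_j\ge g_r$ for all $j\in[r,B]$.

*Claim. Suppose that (14) holds, $i$ is marked, and $i-1$ is a future minimum. Then*

$$c^T(x)\le S^T(v_i)+L^T(x)-L^T(v_i). \tag{15}$$

Since $g_i\ge g_{i-1}$, condition (9) holds for $v_i$ at step $T$. So a period is running at $v_i$ at step $T$, and $d^T(v_i)\ge2b$. For $j\ge i$ define

$$a_i=c^T(v_i)-d^T(v_i),\qquad a_{j+1}=a_j+\Delta_j-d^T(v_{j+1}),$$

$$M_j=2b+\sum_{r=i}^{j-1}(s_r-\Delta_r-m).$$

Then $M_j\ge2b+g_j-g_i\ge2b+g_{i-1}-g_i\ge b$. Also

$$a_{j+1}+M_{j+1}=a_j+M_j+s_j-m-d^T(v_{j+1}). \tag{16}$$

Consider an entry of level $a$ made at $v_j$ at a step $t\le T$.

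- Call it *high* if $a\ge a_j+M_j$.
- Call it *parallel* if it is dynamic and $a-L^t(v_j)\ge a_j-L^T(v_j)$.

We show that, for $i\le j<B$, every such entry is high or parallel.

Every static entry is high. Indeed, by (14) and (16), its level is at least

$$S^T(v_j)\ge S^T(v_i)+\sum_{r=i}^{j-1}s_r\ge a_i+2b+\sum_{r=i}^{j-1}s_r\ge a_j+M_j.$$

For dynamic entries we use induction on $j$. A dynamic entry at $v_i$ has level $c^t(v_i)-d^t(v_i)$, and $c^t(v_i)\ge c^T(v_i)$. If it was made before the current period, then $d^t(v_i)\le d^T(v_i)-2b$, and it is high. If it was made during the current period, it is parallel, because $d^t(v_i)+L^t(v_i)$ is constant there.

Now take a dynamic entry of level $a$ made at $v_{j+1}$ at step $t$. By (10) there is an entry $G$ at $v_j$, made at a step $t'\le t$, such that

$$a\ge G(y_j)-d^T(v_{j+1}). \tag{17}$$

By the induction hypothesis there are three cases.

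1. The entry $G$ is parallel. Then $G(y_j)\ge a_j-L^T(v_j)+L^{t'}(v_{j+1})$. Since $L^{t'}\ge L^t$, inequality (17) gives $a-L^t(v_{j+1})\ge a_{j+1}-L^T(v_{j+1})$. The new entry is parallel.
2. The entry $G$ is high and $G(y_j)-G(\Lambda)\ge s_j-m$. By (16) and (17), the new entry is high.
3. The entry $G$ is high and $G(y_j)-G(\Lambda)<s_j-m$. Then $G$ is not static, and (8) gives $L^{t'}(v_j)<L^T(v_j)+m$. Since $M_j\ge m$, the entry $G$ is also parallel, and case 1 applies.

This completes the induction.

Every entry at $v_j$ is therefore pointwise at least $a_j+D^T_{v_j}$. For a high entry this follows from $M_j\ge b\ge D^T_{v_j}$. For a parallel entry it follows from $L^t\ge L^T$. By (10), we have $V_{v_j}\ge a_j+D^T_{v_j}$ at all moments up to the end of step $T$.

At step $T$, operation (b) at $v_i$ proposes $a_i+D^T_{v_i}$. If it proposes $a_j+D^T_{v_j}$ at $v_j$, the preceding inequality shows that the proposal is accepted and that $c^T(v_{j+1})=a_j+\Delta_j$. The proposal at the next inner checkpoint then has level $a_{j+1}$. Continuing to the end of $x$, we get

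$$c^T(x)\le a_i+\sum_{j=i}^{B-1}\Delta_j.$$

Since $a_i\le S^T(v_i)$, this proves the claim.

**The expected excess.** Let $r_1<\cdots<r_{p+1}=B$ be all the future minima. The first future minimum at or after an index $r$ is the first minimizer of $g$ on $[r,B]$. Hence $g_{r_1}\le0$ and

$$g_{r_{h+1}}\le g_{r_h+1}\le g_{r_h}+b\qquad(1\le h\le p).$$

It follows that $g_{r_h+1}\le hb$ for $h\le p$, and that $g_B\le pb$.

Let $\nu$ be the least $h\le p$ for which $r_h+1$ is marked, and let $\nu=p$ if there is none. The future minima do not depend on the marks. So $\Pr\{\nu>h\}\le(1-q^{-2})^h$, and $E\nu\le q^2$.

Suppose that (14) holds. If a marked index was found, apply (15) and (13) with $i=r_\nu+1$. Otherwise apply (14) and (13) with $j=B$. In both cases,

$$c^T(x)\le L^T(x)-L^T(\Lambda)+\nu b+5mB.$$

If (14) fails, we still have $c^T(x)\le S^0(x)\le3H$. This happens with probability at most $2/q$. Since $q^2b=mB=H/q$, we obtain

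$$E\,c^T(x)\le L^T(x)-L^T(\Lambda)+12H/q.$$

Finally, $E\,R(x)\le BNQ+Bq^{-2}\cdot4qb=32H/q$. Together with (12), these two bounds give (6). □

### 4.4 Proof of Corollaries 1 and 2

Put $n_k=k^{22}$ and fix $\epsilon>0$. By (4), (5) and Markov's inequality, each of the events

$$KR(\alpha^{n_k})-L^\omega(\alpha^{n_k})>\epsilon n_k,\qquad \bigl|KR^\omega(\alpha^{n_k})-KR(\alpha^{n_k})\bigr|>\epsilon n_k$$

has probability $O(k^{-22/21})$. The Borel–Cantelli lemma gives Corollary 1 along the lengths $n_k$. Between $n_k$ and $n_{k+1}$ the process $L^\omega$ does not decrease, while $KR^\omega$ and $KR$ change by at most $n_{k+1}-n_k=o(n_k)$. This proves Corollary 1.

For Corollary 2, let $i$ be a program for the measure of Theorem 1 in the simple game. If $p\in\{0,1\}$ is random, then $E|\sigma-p|=|\sigma-Ep|$. So the functions $E\,L_i^{\omega,t}$ are processes for the absolute loss game. They are uniformly computable and do not increase with $t$. Their limit is therefore a measure for that game, and it is at most $KS+1$. This gives the first inequality.

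For every $p\in[0,1]$, one of the numbers $2p$ and $2(1-p)$ is at least 1 and the other is nonnegative. Hence $2KA$ is a measure for the simple game, and Theorem 1 gives the second inequality. □

### 4.5 Proof of Theorem 2

For integers $a,a'$ put $a\circ a'=\min(a,a')$ if $a\ne a'$, and put $a\circ a=a-1$. Also put $\infty\circ a=a$. This is a form of the recursion for mistake bounds in Littlestone [12]. The operation is monotone in each argument, and $a\circ a'\le(a+a'-1)/2$. Every integer-valued process $Y$ for the simple game satisfies

$$Y(u)\le Y(u0)\circ Y(u1). \tag{18}$$

Given $V:\{0,1\}^d\to\mathbb Z$, apply $\circ$ from the leaves of the binary tree to its root, and call the result $\mathrm{val}(V)$. Let $\mathrm{val}^*(V)$ be the result when $V(0^d)$ is first replaced by $\infty$.

**Lemma 3** *For every $V:\{0,1\}^3\to\mathbb Z$,*

$$\mathrm{val}(V)+\mathrm{val}^*(V)\le\frac14\sum_yV(y)-3.$$

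*Proof.* For a tree of any depth $d$ put

$$w=2^{-d}\sum_yV(y)-\frac d2-\mathrm{val}(V),\qquad r=\mathrm{val}^*(V)-\mathrm{val}(V).$$

Both quantities are nonnegative. We must prove that $2w\ge r$ when $d=3$.

Let $d\ge1$. Let $a$ and $a'$ be the values of the left and right subtrees, and let $w',r'$ be the quantities for the left subtree. For a single leaf, $w'=0$ and $r'=\infty$. We have

$$2w\ge w'+a+a'-1-2(a\circ a'),\qquad\mathrm{val}^*(V)=(a+r')\circ a'\le a'.$$

If $a>a'$, then $r=0$. If $a=a'$, then $r\le1\le2w$. If $a<a'$, then $r\le a'-a$ and $2w\ge w'+a'-a-1$. In all three cases, $2w\ge r-1$.

The inequality $2w<r$ is possible only if $a<a'$ and $r=a'-a$. Then $\mathrm{val}^*(V)=a'$, which requires $a+r'>a'$. Consequently

$$2w<r\quad\Longrightarrow\quad r'\ge r+1\ \text{ and }\ w'<1. \tag{19}$$

Suppose that $2w<r$ at depth 3. By (19), the left subtree of depth 2 has $r\ge2$ and $w<1$. So (19) applies again, and the leftmost subtree of depth 1 has $r\ge3$ and $w<1$. This contradicts $2w\ge r-1$. □

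Let $i$ be a program for the measure of Theorem 1 in the simple game. Put $Y^t=\lfloor L_i^{\omega,t}\rfloor$ and $Y=\lim_tY^t$. Since the losses are integers, these are integer-valued processes, and $EY\le KS+1$. By Proposition 1, the joint distribution of any finite set of values of $Y^t$ can be computed exactly.

We enumerate a set $\mathcal T$ of sequences whose lengths are divisible by 4, starting with $\Lambda$. For each $u\in\mathcal T$ of length $4k$ we run the following procedure, with all the procedures running in parallel.

1. Put into $\mathcal T$ the 14 sequences $u\sigma y$, where $\sigma\in\{0,1\}$, $l(y)=3$ and $y\ne000$.
2. Wait for a step $t$ at which $EY^t(u\sigma y)<2k+2$ for all 14 sequences.
3. Let $A_\sigma=\mathrm{val}^*(y\mapsto Y^t(u\sigma y))$. Choose $\sigma$ with $EA_\sigma\ge EA_{1-\sigma}$, and put $u\sigma000$ into $\mathcal T$.

Thus $u$ has at most 15 successors in $\mathcal T$. We claim that if $EY(u)\ge2k$, then some successor $u'$ has $EY(u')\ge2k+2$.

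If the wait never ends, one of the first 14 successors has this property, by bounded convergence. Otherwise let $t$ and $\sigma$ be as in the procedure. Put $V(y)=Y^t(u\sigma y)$ for $y\ne000$, and put $V(000)=Y(u\sigma000)$. Then $\mathrm{val}^*(V)=A_\sigma$. By (18), the inequality $Y\le Y^t$, and Lemma 3,

$$Y(u\sigma)\le\mathrm{val}(V)\le\frac14\sum_yV(y)-3-A_\sigma,\qquad Y(u(1-\sigma))\le A_{1-\sigma}.$$

Add these inequalities and take expectations. Since $Y(u0)+Y(u1)\ge2Y(u)+1$, the choice of $\sigma$ gives

$$\sum_yEV(y)\ge4\bigl(2EY(u)+4\bigr)\ge8(2k+2).$$

Seven of the eight terms are less than $2k+2$. Hence $EY(u\sigma000)\ge2k+2$, which proves the claim.

Starting from $Y(\Lambda)=0$, we obtain an infinite sequence $\alpha$ with $\alpha^{4k}\in\mathcal T$ and $EY(\alpha^{4k})\ge2k$ for all $k$. Therefore

$$KS(\alpha^n)\ge2\lfloor n/4\rfloor-1\ge n/2-3.$$

The enumerable set $\mathcal T$ contains at most $15^k$ sequences of length $4k$. This gives the bound on $K(\alpha^n)$.

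It remains to bound $KA$. For $u$ of length $4k$, put $P(u)=15^{-k}$ if $u\in\mathcal T$, and $P(u)=0$ otherwise. For other lengths, let $P(x)$ be the sum of $P$ over the extensions of $x$ to the next multiple of 4. Then $P$ is semicomputable from below, $P(\Lambda)=1$, and $P(x0)+P(x1)\le P(x)$.

We now use the standard comparison of logarithmic and absolute loss (cf. [7]). Wherever $P(x)>0$, the two increments $z_0,z_1$ of $-\frac12\log P$ are nonnegative and satisfy $z_0+z_1\ge1$. The prediction $p=\min(1,z_0)$ then satisfies (3) for the absolute loss. After taming, $-\frac12\log P$ is a measure for the absolute loss game. Since $P(\alpha^n)\ge15^{-\lceil n/4\rceil}$, we conclude that

$$KA(\alpha^n)\le\frac{\log15}{8}\,n+O(\sqrt n).\qquad\square$$
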